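# A Law of the Iterated Logarithm in Optimal Boundary Control of Semilinear Parabolic Equations with Steep Targets

Claude

*Autonomous unpublished manuscript*

Betrachtet werden semilineare parabolische Steuerprobleme in $n\ge2$ Ortsvariablen mit beschränkter, additiver, kostenfreier Randsteuerung und quadratischem Endfunktional. Ist die Zielfunktion dort, wo der Endzustand sie auf dem Rand trifft, in Normalenrichtung hinreichend steil, so hat dessen Spur einen Gradienten mit dem Stetigkeitsmodul $(\log\log 1/r)^{-1/2}$. Bei gleichmäßig beschränkten Zuständen ist dieser Modul für eine offene Menge von Zielfunktionen scharf, und die Umschaltmenge genügt dort einem Gesetz des iterierten Logarithmus.

Рассматриваются задачи управления для полулинейных параболических уравнений с $n\ge2$ пространственными переменными, квадратичным терминальным функционалом и ограниченным аддитивным граничным управлением, не входящим в функционал. Если целевая функция достаточно крута по нормали в тех точках границы, где она совпадает с конечным состоянием, то градиент следа этого состояния имеет модуль непрерывности $(\log\log 1/r)^{-1/2}$. При равномерно ограниченных состояниях для открытого множества целевых функций этот модуль точен, а множество переключений подчиняется закону повторного логарифма.

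Semilinear parabolic control problems in $n\ge2$ space variables are considered, with a bounded, additive, cost-free boundary control and a quadratic terminal functional. If the $C^2$ target is sufficiently steep in the normal direction wherever the optimal final state meets it on the boundary, then the trace of this state has a gradient with modulus of continuity $(\log\log 1/r)^{-1/2}$. For uniformly bounded states and an open set of targets this modulus is exact, and the switching set obeys a law of the iterated logarithm.

## 1. Introduction

This paper asks how far the regularity furnished by the semigroup approach to boundary control can be improved along optimal solutions. Using estimates of AMANN [2], TRÖLTZSCH [11] derived a minimum principle for states in $C[0,T;W_p^\sigma(\Omega)]$, $n/p<\sigma<1+1/p$. He closed with the example of a quadratic terminal functional, where the adjoint state inherits its regularity from the final state. Such a state need not be Lipschitz, since a jump of the Neumann control produces a singularity of type $x_1\log|x_1|$. We shall see that optimality can remove this singularity from the final trace, and we determine exactly what remains of it.

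Our model problem is to minimize

$$\frac12\int_\Omega (w(T,x)-z(x))^2dx+\int_0^T\!\!\int_\Omega f_1(t,x,w,u_1)\,dx\,dt+\int_0^T\!\!\int_\Gamma f_2(t,x,w)\,dS\,dt \tag{1.1}$$

subject to

$$w_t=\Delta w+h(t,x,w,u_1)\ \text{ in }\Omega,\qquad \partial w/\partial n=g(t,x,w)+u_2\ \text{ on }\Gamma,\qquad w(0)=w_0, \tag{1.2}$$

$$\underline u_1\le u_1\le\overline u_1,\qquad |u_2|\le1. \tag{1.3}$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^2$ boundary $\Gamma$. The functions $h,f_1$ are measurable in $(t,x)$, of class $C^1$ in $(w,u_1)$, and bounded together with these derivatives on bounded sets. The functions $g,f_2,z$ are of class $C^2$. We fix $p=2n$, $1<\sigma<1+1/p$ and $w_0\in W_p^\sigma(\Omega)$. The adjoint state solves

$$-y_t=\Delta y+h_wy+f_{1w},\qquad \partial y/\partial n=g_wy+f_{2w},\qquad y(T)=w(T)-z. \tag{1.4}$$

By [11, Theorem 2], every locally optimal triple $(w,u_1,u_2)$ satisfies

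$$u_2=-\operatorname{sign}y\quad\text{a.e. on the part of }(0,T)\times\Gamma\text{ where }y\ne0. \tag{1.5}$$

Any admissible triple with this property will be called an *extremal*. A point $\bar x\in\Gamma$ with $w(T,\bar x)=z(\bar x)$ is a *contact point*. We put

$$\zeta(\bar x)=\frac{\partial z}{\partial n}(\bar x)+\big(g_wy+f_{2w}-g\big)\Big|_{(T,\bar x)},\qquad \omega(r)=\Big(\log\log\frac1r\Big)^{-1/2}. \tag{1.6}$$

At a contact point, $\zeta$ is determined by the data alone. Our results concern contact points with $|\zeta|\ge\zeta_0$, where $\zeta_0$ is a large constant depending only on $n$.

If all contact points are of this kind, then $w(T)|_\Gamma$ is $C^1$ and its gradient has modulus $\omega$ (Theorem 1). At each such point, either $w(T)-z$ vanishes on $\Gamma$ to order at least $3/2$, or the switching set satisfies

$$\frac{x_1^2}{4(T-t)}=\log\log\frac1{T-t}+\frac32\log\log\log\frac1{T-t}+\log\frac{2}{\sqrt\pi\,(|\zeta|+2\sqrt2-1)}+o(1) \tag{1.7}$$

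(Theorem 2). Here $x_1$ is a suitable tangential coordinate, and for $n\ge3$ the approach to the point is restricted to cones. If the admissible states are uniformly bounded, then for an open set of targets contact points exist and all obey (1.7). For these targets $\omega$ cannot be improved, and $w(T)\notin W_q^{\sigma'}(\Omega)$ for $\sigma'>1+2/q$ (Theorem 3). The linear heat equation in a ball with a suitable affine target is an example.

For the linear equation in several dimensions, the bang-bang property is classical; see SCHMIDT and WECK [10]. For $n=1$, the number of switching points was studied by DHAMO and TRÖLTZSCH [7], and CHRISTOF [4] constructed an $L_2$ target for which they accumulate at $T$. For $n\ge2$ we know of no published asymptotic description of the switching set at the final time. The analysis of bang-bang problems usually proceeds from an assumed nondegeneracy of the switching function, as in DECKELNICK and HINZE [5].

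Our proof borrows two ideas from free boundary theory. We follow a leading coefficient through the scales, as in ANDERSSON, SHAHGHOLIAN and WEISS [3], and we enclose the interface between nearby planes, as in flatness arguments (see DE SILVA [6]). A related elliptic problem with a discontinuous flux was treated by ALLEN, LINDGREN and PETROSYAN [1]. An iterated logarithm also occurs in the supercooled Stefan problem (HERRERO and VELÁZQUEZ [8]). The coefficient $3/2$ in (1.7) is exactly the critical one in the regularity test of PETROWSKY [9], although that test is not used.

Throughout, $C$ depends only on $n$. The constants $C',c'>0$ may also depend on the data and the extremal, but not on the point $\bar x$. We write $a^\pm=\max(\pm a,0)$ and $\langle\lambda\rangle=\max(\lambda,1/\lambda)^{1/2}$.

## 2. The switching function near the final time

We use the following consequence of [11, (2.8), (2.9), Lemma 1] and the weakly singular Gronwall lemma. For bounded measurable $c_i$, the mild solution of
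$$\psi_t=\Delta\psi+c_1\psi+c_2,\qquad \partial\psi/\partial n=c_3\psi+c_4$$
with $\psi(0)\in W_p^\sigma$ belongs to $C[0,T;W_p^\sigma(\Omega)]$. Its norm is at most a multiple of $\|\psi(0)\|_{W_p^\sigma}+\|c_2\|_\infty+\|c_4\|_\infty$, uniformly for bounded $c_1,c_3$.

Let $K$ denote constants depending on a bound for $|w|$ and on the data other than $z$. Then
$$\|w(t)\|_{W_p^1}\le K,\qquad \|y(t)\|_{W^1_p}\le K(1+\|z\|_{C^2}).$$
Since $p=2n$, both functions are Hölder continuous in $x$ with exponent $1/2$. Testing the equation with an interior mollifier of radius $|t-t'|^{1/2}$ gives the exponent $1/4$ in $t$, with constants of the same form.

Fix any $\bar x\in\Gamma$. After replacing $(w,y,u_2,z)$ by their negatives and changing the other data accordingly, we may assume $\zeta=\zeta(\bar x)\ge0$. Points of $\Gamma$ near $\bar x$ are identified with their projections $x\in\mathbb R^{n-1}$ onto the tangent plane, with origin $\bar x$. In $\mathbb H=\mathbb R^{n-1}\times[0,\infty)$ we write $X=(x,\theta)$ and $Y=(\xi,\eta)$. For a small $r_0\in(0,1)$, depending only on $\Omega$ and $T$, and for $|X|<r_0$, set

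$$\varphi(X)=y(T-\theta^2,x),\qquad \chi(X)=\frac{1+u_2(T-\theta^2,x)}2,\qquad a=\varphi(0),\qquad \gamma=\frac{2(\zeta+1)}{\sqrt\pi}.$$

Put $\chi=0$ for $|X|\ge r_0$. By (1.5), after a change on a null set,

$$\chi=1\ \text{ where }\varphi<0,\qquad \chi=0\ \text{ where }\varphi>0. \tag{2.1}$$

Finally, let

$$k(X,Y)=8\eta\,(4\pi\tau^2)^{-n/2}\exp\Big(-\frac{|x-\xi|^2}{4\tau^2}\Big),\qquad \tau=(\theta^2+\eta^2)^{1/2}.$$

**Lemma 1:** *There are $\Lambda=K(1+\|z\|_{C^2})\ge r_0^{-1/2}$, independent of $\bar x$, and $b_0\in\mathbb R^{n-1}$ such that $|b_0|,\gamma\le\Lambda$ and, for $|X|<r_0$,*

$$\varphi(X)=a+\gamma\theta-b_0\cdot x+\int_{\mathbb H}\big(k(X,Y)-k(0,Y)\big)\chi(Y)\,dY+R(X),\qquad |R(X)|\le\Lambda|X|^{3/2}. \tag{2.2}$$

**Proof:** Flatten $\Gamma$ by the volume-preserving shear along the normal at $\bar x$, and write $\mathbf x=(x,x_n)$ with $x_n\ge0$. The Laplacian becomes $\operatorname{div}(A\nabla)$, where $|A-I|\le K|\mathbf x|$. The surface element is $j=1+O(|x|^2)$. Let $\vartheta$ be a cut-off function supported in the chart and equal to $1$ for $|\mathbf x|\le r_0$. For test functions $\phi$ on the closed half-space,

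$$\frac d{dt}\int\vartheta w\phi+\int\nabla(\vartheta w)\cdot\nabla\phi=\int(q_0\phi+\mathbf q\cdot\nabla\phi)+\int_{x_n=0}\vartheta j(g+u_2)\phi,$$

where $q_0=\vartheta h-A\nabla w\cdot\nabla\vartheta$ and $\mathbf q=\vartheta(I-A)\nabla w+w\nabla\vartheta$. Both $q_0$ and $\mathbf q/|\mathbf x|$ are bounded in $L_p$, uniformly in $t$. Let $\bar g$ be the value of $g$ at $(T,\bar x)$. At time $T-s$ we have, on all of $\mathbb R^{n-1}$,

$$\vartheta j(g+u_2)=\bar g-1+2\chi(\xi,\sqrt s)+q_1,\qquad |q_1|\le K(|\xi|+\sqrt s)^{1/2}.$$

We apply the variation of constants formula with the Neumann heat kernel $\mathcal G$ of the half-space. The contribution of $q_0,\mathbf q,q_1$ to $\vartheta w(T)$ has the form $\int_0^T\rho_s\,ds$, where $\rho_s$ is smooth and even in $x_n$. The Gaussian bounds for $\mathcal G$ and Hölder's inequality, with $n/(2p)=1/4$, give

$$|\nabla^i\rho_s(\mathbf x)|\le Ks^{-3/4-i/2}(|\mathbf x|+\sqrt s),\qquad i=0,1,2. \tag{2.3}$$

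Consider $\rho_s(\mathbf x)-\rho_s(0)-\nabla\rho_s(0)\cdot\mathbf x$. Estimate it term by term for $s<|\mathbf x|^2$, and by Taylor's formula otherwise. It follows that $\int_0^T\rho_s\,ds$ is an affine function of $x$ alone, up to $O(|\mathbf x|^{3/2})$. The same is true of the contribution of $w_0$.

The constant flux $1$ contributes $\int_0^T(\pi s)^{-1/2}\exp(-x_n^2/4s)\,ds$, whose derivative is $-\operatorname{erfc}(x_n/2\sqrt T)$. Expanding $\vartheta z$ as well, we obtain in the whole half-space

$$\vartheta y(T,\mathbf x)=\text{const}-b_0\cdot x+\Big(\frac{\partial z}{\partial n}(\bar x)-\bar g+1\Big)x_n+2\int_0^T\!\!\int\mathcal G(s,\mathbf x,(\xi,0))\chi(\xi,\sqrt s)\,d\xi\,ds+O(|\mathbf x|^{3/2}).$$

Now apply the same formula to $\vartheta y$, backwards over a time $\theta^2$, and evaluate at $x_n=0$. The half-space semigroup preserves affine functions of $x$. It maps $x_n$ to $2\theta/\sqrt\pi$, the integral term to $\int k(X,Y)\chi\,dY$, and the remainder to $O(|X|^{3/2})$.

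The interior sources contribute $O(|X|^{3/2})$, by the analogue of (2.3) with $i=0$. The boundary flux equals $(g_wy+f_{2w})(T,\bar x)+O((|\xi|+\theta)^{1/2})$. It therefore contributes this constant times $2\theta/\sqrt\pi$, plus $O(|X|^{3/2})$. All constants are of the form $K(1+\|z\|_{C^2})$. Subtracting the value at $X=0$ gives (2.2). ∎

We separate from the integral in (2.2) the part which can grow logarithmically. Define the *slope* at scale $r$ and the remaining potential by

$$b(r)=b_0-\int_{|Y|>r}\nabla_xk(0,Y)\chi(Y)\,dY,\qquad Pf(X)=\int_{\mathbb H}\ell(X,Y)f(Y)\,dY,$$

$$\ell(X,Y)=k(X,Y)-k(0,Y)-1_{\{|Y|>|X|\}}\,x\cdot\nabla_xk(0,Y).$$

The kernels $k,\ell$ are homogeneous of degree $1-n$. With $S^+$ denoting the unit half-sphere, we have

$$\varphi(X)=a+\gamma\theta-b(|X|)\cdot x+P\chi(X)+R(X), \tag{2.4}$$

$$rb'(r)=\int_{S^+}\nabla_xk(0,Y)\,\chi(rY)\,dS\quad\text{for a.e. }r. \tag{2.5}$$

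In particular, $r|b'(r)|\le C$.

## 3. Potentials of layers and wedges

Put $d=(\tau^2+|x-\xi|^2)^{1/2}\ge|X-Y|$. The Gaussian factor gives

$$|\nabla_X^ik(X,Y)|\le C(\tau/d)^7d^{\,1-n-i},\qquad i=0,1,2. \tag{3.1}$$

Moreover, $\partial_\theta k(0,Y)=0$. Hence, for $|X|=1$,

$$|\ell|\le C|Y|^{-n-1}\quad(|Y|\ge2),\qquad |\ell|\le k(X,Y)+C|Y|^{1-n}\quad(|Y|<2). \tag{3.2}$$

Thus $|Pf(X)|\le C|X|$ whenever $|f|\le1$. Since $\int k\,d\xi=4\eta/(\sqrt\pi\tau)$ and $\nabla_xk(0,Y)$ is odd in $\xi$, a slab has the potential

$$P1_{\{\eta<\theta_0\}}(X)=\frac4{\sqrt\pi}\Big(\sqrt{\theta^2+\theta_0^2}-\theta-\theta_0\Big). \tag{3.3}$$

Letting $\theta_0\to\infty$, we find $P1(x,0)=0$.

**Lemma 2:** *Let $|X|=r$, $\theta_0\ge0$ and $v\in\mathbb R^{n-1}$. If $|f|\le1$ and $f$ vanishes outside the layer $|\eta-\theta_0-v\cdot\xi|\le\delta|Y|\langle|Y|/r\rangle$, then $|Pf(X)|\le Cr(\delta+|v|^7)$.*

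**Proof:** By homogeneity we may take $r=1$. The layer meets the shell $2^i\le|Y|<2^{i+1}$ in a volume at most $C\delta2^{in+|i|/2}$. So the powers of $|Y|$ in (3.2) contribute at most $C\delta$. It remains to integrate $k$ over the set where $|Y|<2$ and $|\eta-\theta_0-v\cdot\xi|\le3\delta$.

Where $\tau\le4|v||x-\xi|$, (3.1) gives $k\le C|v|^7|X-Y|^{1-n}$. This part contributes at most $C|v|^7$.

Elsewhere substitute $\tilde\eta=\eta-v\cdot(\xi-x)$. Then $\tilde\tau=(\theta^2+\tilde\eta^2)^{1/2}$ lies between $3\tau/4$ and $5\tau/4$, so
$$k\le C\tilde\tau^{1-n}\exp(-|x-\xi|^2/8\tilde\tau^2).$$
The integral of this bound in $\xi$ is a constant, and $\tilde\eta$ ranges over an interval of length $6\delta$. ∎

For $m>0$ and a unit vector $e\in\mathbb R^{n-1}$, consider the wedge $W=\{Y\in\mathbb H:\eta<m\,e\cdot\xi\}$. A function homogeneous of degree $-n$ has the same integral over $S^+$ as over the plane $\eta=1$. On this plane $\nabla_xk(0,Y)=-8(4\pi)^{-n/2}\nabla_\xi\exp(-|\xi|^2/4)$. Therefore

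$$\int_{S^+\cap W}\nabla_xk(0,Y)\,dS=D(m)e,\qquad D(m)=\frac2\pi\exp\Big(-\frac1{4m^2}\Big). \tag{3.4}$$

With the standard normal distribution function $\mathcal N$, define

$$F(m)=m\int_0^2\frac{4\lambda}{\sqrt{\pi(1+\lambda^2)}}\ \mathcal N\Big(\frac{1-\lambda}{m\sqrt{2(1+\lambda^2)}}\Big)d\lambda,\qquad F(0)=D(0)=0.$$

Differentiation under the integral and dominated convergence show that $F\in C^1[0,\infty)$, with

$$F\ge0,\qquad |F'|\le C,\qquad F'(0)=4(\sqrt2-1)/\sqrt\pi. \tag{3.5}$$

**Lemma 3:** *For $0\le m\le1$ and $|X|=r$,*

$$|P1_W(X)-F(m)\,e\cdot x|\le C\big(|\theta-m\,e\cdot x|+m^7r\big). \tag{3.6}$$

*Furthermore, $P1_W(x,0)=\frac4{\sqrt\pi}m\,(e\cdot x)^++o(m)|x|$ as $m\to0$, uniformly in $x$.*

**Proof:** Let $m>0$, $r=1$ and $e\cdot x=x_1$. Denote by $\tilde P(X)$ the integral defining $P1_W(X)$, with the indicator frozen at $|Y|>1$. We have
$$|\partial_\theta\tilde P|\le\int|\partial_\theta k|\,dY\le C\int_0^\infty\theta\eta\tau^{-3}d\eta\le C.$$

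Let $|x|\le1$ and $0\le\theta\le mx_1^+$, and put $W_1=W\cap\{\eta<2mx_1^+\}$. We claim that

$$\tilde P(X)=\int_{W_1}k(X,Y)\,dY+O(m^7)=\int_0^{2mx_1^+}\frac{4\eta}{\sqrt\pi\,\tau}\,\mathcal N\Big(\frac{x_1-\eta/m}{\sqrt2\,\tau}\Big)d\eta+O(m^7). \tag{3.7}$$

Indeed, $\eta\le m|Y|$ on $W$. For $|Y|\ge4$, Taylor's formula and (3.1) bound the integrand of $\tilde P$ by $Cm^7|Y|^{-n-1}$. The same bound holds there for $k$ on $W_1$. For $|Y|<4$, the two subtracted terms contribute $O(m^7)$. Finally, on $W\setminus W_1$ we have $\xi_1-x_1\ge\eta/2m$ and $\tau\le2\eta$, so that $k\le Cm^7|X-Y|^{1-n}$. This proves (3.7).

For $\theta=mx_1^+$, the substitution $\eta=mx_1^+\lambda$ turns the last integral into $F(m)x_1^+$. The bound for $\partial_\theta\tilde P$ now gives (3.6) if $x_1\ge0$. If $x_1<0$, use in addition $\theta+F(m)|x_1|\le C|\theta-mx_1|$.

For $\theta=0$, the integral in (3.7) equals $\frac4{\sqrt\pi}mx_1^+\int_0^2\mathcal N\big(\frac{1-\lambda}{\sqrt2m\lambda}\big)d\lambda$. The last factor tends to $1$. ∎

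## 4. The differential equation for the slope

In this section $|a|\le r_0$ and $\gamma\ge\gamma_0$, where $\gamma_0=\gamma_0(n)$ will be enlarged finitely many times. Statements about derivatives hold almost everywhere. For a function $f\ge0$ on an interval $I\subset(0,\infty)$, we use the majorant

$$f^*(r)=\sup_{\varrho\in I}f(\varrho)/\langle\varrho/r\rangle,\qquad r\in I.$$

This operation is monotone and subadditive, satisfies $f^{**}=f^*$, and leaves $r^{\pm1/2}$ unchanged. Integration shows that, for a locally Lipschitz function $v$,

$$r|v'|\le f\ \text{ on }I\quad\Longrightarrow\quad|v(\varrho)-v(r)|\le2f^*(r)\langle\varrho/r\rangle. \tag{4.1}$$

**Lemma 4:** *There is a function $\mu\ge0$ on $(0,r_0)$ with*

$$\mu\le\frac C\gamma\big(|b|+\Lambda\sqrt r\big),\qquad r|b'|\le C\min(1,\mu)\,\min\big(1,\mu+|a|/r\big)^6. \tag{4.2}$$

*If $a=0$, then also*

$$|\varphi(X)-\gamma\theta|\le Cr\big(|b(r)|+\Lambda\sqrt r\big),\qquad |X|=r<r_0. \tag{4.3}$$

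**Proof:** Put
$$\theta_0=\frac{a^-}{\gamma-4(2-\sqrt2)/\sqrt\pi}\le|a|,\qquad \varphi_0(\theta)=a+\gamma\theta+P1_{\{\eta<\theta_0\}}.$$
By (3.3), $\varphi_0'\ge\gamma/2$ and $\varphi_0(\theta_0)=a^+$. Since $\theta_0=0$ when $a>0$, we have $(\theta-\theta_0)\varphi_0\ge\frac\gamma2(\theta-\theta_0)^2$ for all $\theta\ge0$. Define

$$\mu(r)=\sup\{|\theta-\theta_0|/r:\ |X|=r,\ (\theta-\theta_0)\varphi(X)\le0\},\qquad\sup\emptyset=0.$$

This function is bounded: $\mu\le1+\theta_0/r$, and if $\theta_0>0$, then $\mu$ vanishes near $0$.

By (2.1), the function $\chi-1_{\{\eta<\theta_0\}}$ vanishes on the sphere of radius $\varrho<r_0$ outside $|\eta-\theta_0|\le\varrho\mu(\varrho)$. So Lemma 2 applies to it with $v=0$ and $\delta=\mu^*(r)+(r/r_0)^{1/2}$, where the second term covers $|Y|\ge r_0$. With (2.4) this gives

$$|\varphi-\varphi_0|\le r\big(|b|+C\mu^*+C\Lambda\sqrt r\big),\qquad\text{hence}\qquad \tfrac\gamma2\mu\le|b|+C\mu^*+C\Lambda\sqrt r. \tag{4.4}$$

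The slab does not contribute to (2.5). On $S^+$ we have $|\nabla_xk(0,Y)|\le C|\xi|\eta^6$, and $\int_{S^+}|\xi|f(\eta)\,dS\le C\int_0^1f\,d\eta$ for $f\ge0$. Integration over the band $|\eta-\theta_0/r|\le\mu$ proves the second inequality in (4.2).

In particular, $|b|^*\le|b|+C\mu^*$ by (4.1). Take majorants in (4.4) and absorb $C\mu^*$ on the left. We obtain $\mu^*\le C\gamma^{-1}(|b|+\Lambda\sqrt r)$. This completes (4.2), and with (4.4) it gives (4.3). ∎

We now compare $\chi$ with a wedge. Define $m=m(r)\ge0$, a unit vector $e=e(r)$ and $v=me$ by

$$b=(\gamma m+F(m))\,e.$$

By (3.5), $\gamma m\le|b|\le2\gamma m$, and the map $b\mapsto v$ has Lipschitz constant at most $2/\gamma$. Let $W$ be the corresponding wedge, and put

$$\delta(r)=\sup\{|\theta-v(r)\cdot x|/r:\ |X|=r,\ (\theta-v(r)\cdot x)\,\varphi(X)\le0\}.$$

Thus, on the sphere of radius $r$, the function $\varphi$ has the sign of $\theta-v\cdot x$ wherever $|\theta-v\cdot x|>r\delta(r)$.

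**Lemma 5:** *There is $r_2>0$, depending only on $n$ and $\Lambda$, with the following property. Let $|a|<r_2$, $I=(|a|,r_2)$ and $E(r)=(r/r_2)^{1/2}+(|a|/r)^{1/2}$. For $|X|=r\in I$ we have $|b|\le\gamma$ and*

$$\delta\le m^7+E,\qquad |\varphi(X)-\gamma\theta+b\cdot x-P1_W(X)|\le Cr(m^7+E), \tag{4.5}$$

$$|rb'-D(m)e|\le\begin{cases}\min(\tfrac12,Cm^4)\,D(m)&\text{if }E\le m^7,\\ CE&\text{otherwise.}\end{cases} \tag{4.6}$$

**Proof:** Let $\varepsilon\in(0,1]$. It will be fixed at the end, depending only on $n$, and the constants $C$ do not depend on it.

*Step 1: the wedge becomes thin.* For $|a|\le r<\Lambda^{-2}$, (2.4) gives $|\varphi-\gamma\theta+b\cdot x|\le Cr$. Hence $\chi(r\,\cdot)$ differs from the indicator of $\{\gamma\eta<b\cdot\xi\}$ only on a subset of $S^+$ of measure at most $C/\gamma$. By (2.5) and (3.4),
$$r|b|'\ge D(|b|/\gamma)-C/\gamma.$$
For large $\gamma_0$, the right side is at least $D(\varepsilon)/2$ whenever $|b|\ge\varepsilon\gamma$. Also $|b(\Lambda^{-2})|\le\Lambda+C\log\Lambda$. So there is $r_2\le\Lambda^{-2}$, depending only on $n,\varepsilon,\Lambda$, such that $|b|\le\varepsilon\gamma$ on $I$. In particular, $m\le\varepsilon$ there.

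*Step 2: the wedge varies slowly.* From now on majorants are taken over $I$. We have $\Lambda\sqrt r+|a|/r\le E$ and $E^*=E$. Thus (4.2) yields

$$r|b'|\le C(m^7+E). \tag{4.7}$$

By (4.1),
$$|v(\varrho)-v(r)|\le C\gamma^{-1}\big((m^7)^*+E\big)(r)\,\langle\varrho/r\rangle.$$
Since $|m(\varrho)^7-m(r)^7|\le7|v(\varrho)-v(r)|$, absorption gives

$$(m^7)^*\le2m^7+E,\qquad |v(\varrho)-v(r)|\le C(m^7+E)(r)\,\langle\varrho/r\rangle. \tag{4.8}$$

*Step 3: proof of (4.5).* Fix $r\in I$ and its wedge $W$. On a sphere of radius $\varrho\in I$, the function $\chi-1_W$ vanishes outside
$$|\eta-v(r)\cdot\xi|\le\varrho\big(\delta(\varrho)+|v(\varrho)-v(r)|\big).$$
For $\varrho\notin I$ we have $E(r)\langle\varrho/r\rangle\ge1$, while always $|\eta-v(r)\cdot\xi|\le2\varrho$. So Lemma 2 applies with $\theta_0=0$ and width $\delta^*+C(m^7+E)$. Together with (2.4), it gives

$$|\varphi-\gamma\theta+b\cdot x-P1_W|\le Cr(\delta^*+m^7+E).$$

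By (3.6) and the definition of $m$,

$$|\varphi-\gamma(\theta-v\cdot x)|\le C|\theta-v\cdot x|+Cr(\delta^*+m^7+E).$$

Consequently $\gamma\delta\le C(\delta^*+m^7+E)$. As $\delta\le2$, we may take majorants, use (4.8) and absorb. This gives $\delta^*\le m^7+E$ and proves (4.5).

*Step 4: proof of (4.6).* If $E>m^7$, use (4.7) and $D(m)\le Cm^7$.

Otherwise $\delta\le2m^7$. Transfer (2.5) to the plane $\eta=1$, as in (3.4), and write $\xi_1=e\cdot\xi$. The left side of (4.6) is then at most the integral of $C|\xi|\exp(-|\xi|^2/4)$ over the set
$$|1-m\xi_1|\le2m^7(1+|\xi|^2)^{1/2}.$$
The part of this set with $|\xi|\le2/m$ lies in the strip $|\xi_1-1/m|\le6m^5$, and it contributes at most $Cm^4D(m)$. The rest contributes at most $C\exp(-1/2m^2)\le Cm^4D(m)$. Finally, choose $\varepsilon$ so that the resulting constant satisfies $C\varepsilon^4\le1/2$. ∎

## 5. Optimal regularity and the law of the iterated logarithm

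We put $\zeta_0=\sqrt\pi\,\gamma_0/2$, which depends only on $n$.

**Theorem 1:** *Suppose that an extremal of (1.1–3) satisfies $|\zeta|\ge\zeta_0$ at all contact points. Then $w(T)|_\Gamma\in C^1(\Gamma)$, and for sufficiently close $x,x'\in\Gamma$*

$$|\nabla_\Gamma w(T,x)-\nabla_\Gamma w(T,x')|\le C'\omega(|x-x'|). \tag{5.1}$$

**Proof:** It suffices to treat the residual $y(T)=w(T)-z$. We show that at every $\bar x$ it has a first-order Taylor expansion with remainder at most $C'r\omega(r)$, for $r\le c'$. Comparing the expansions at two neighbouring points then gives (5.1).

Suppose first that $\chi$ is constant on $|Y|<\varrho\le r_0$. Then $b$ is constant on $(0,\varrho)$. From (2.4), (3.2) and $P1(x,0)=0$ we get, for any value of $\zeta$,

$$|\varphi(x,0)-a+b(0+)\cdot x|\le C|x|^2/\varrho+\Lambda|x|^{3/2},\qquad|x|\le\varrho/2. \tag{5.2}$$

By the uniform continuity of $y$, this settles all points with $|a|\ge a_*$, for any fixed $a_*>0$. If $a_*$ is small, the remaining points are close to the contact set. There $|\zeta|\ge\zeta_0-1$, so $\gamma\ge\gamma_0$ and Section 4 applies. By (4.6),

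$$r|b|'\ge\pi^{-1}\exp(-\gamma^2/|b|^2)-CE\quad\text{on }I. \tag{5.3}$$

We claim that

$$|b(r)|\le3\gamma\omega(r)\quad\text{for }|a|^{1/2}\le r\le c'. \tag{5.4}$$

The integral of $E(\varrho)/\varrho$ over $[r,\sqrt r]$ is at most $C'r^{1/4}$. If (5.4) failed, (5.3) would therefore give $|b|\ge2\gamma\omega(r)$ on this interval. Integrating (5.3) again, we would get
$$|b(\sqrt r)|\ge(2\pi)^{-1}(\log1/r)^{3/4}-C'r^{1/4}>\gamma,$$
contrary to Lemma 5.

If $a=0$, then (4.3) and (5.4) give the required expansion, with gradient zero.

Let $0<|a|<a_*$, and put $\lambda=\omega(|a|)$ and $r_*=|a|\lambda^{-2}$. Integration of (5.3) over $[r_*,|a|^{1/2}]$, together with (5.4), gives $|b(r_*)|\le C'\lambda$.

For $r\le|a|$ we have $|b(r)|\le\gamma+C\log(|a|/r)$. By (2.4), $\varphi$ therefore has the sign of $a$ on a ball $|X|<c'|a|$, and $\chi$ is constant there. On $[c'|a|,r_*]$, the function $B=|b|+\lambda$ satisfies
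$$r|B'|\le CB(B+|a|/r)$$
by (4.2). As long as $B\le\sqrt\lambda$, the integral of $(B+|a|/r)/r$ is at most $\sqrt\lambda\log(1/c'\lambda^2)+1/c'\le C'$. For small $a_*$, Gronwall's lemma and continuation downwards from $r_*$ give $B\le C'\lambda$ on the whole interval. In view of (5.2), the residual is differentiable at $\bar x$, and

$$|\nabla_\Gamma y(T,\bar x)|\le C'\omega(|y(T,\bar x)|). \tag{5.5}$$

For $r\le a^2$, (5.2) bounds the Taylor remainder by $C'r^{3/2}$. For $a^2\le r\le c'$, Hölder continuity gives $|y(T)|\le C'\sqrt r$ on the ball of radius $r$. By (5.5) the gradient is at most $C'\omega(r)$ there, and the mean value theorem completes the proof. ∎

The next theorem uses the tangential coordinates of Section 2.

**Theorem 2:** *Let $\bar x$ be a contact point of an extremal, with $|\zeta(\bar x)|\ge\zeta_0$. Put $\iota=\operatorname{sign}\zeta(\bar x)$, $\kappa=|\zeta(\bar x)|+2\sqrt2-1$ and*

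$$\psi(s)=\log\log\frac1s+\frac32\log\log\log\frac1s+\log\frac2{\sqrt\pi\,\kappa}.$$

*Then exactly one of the following alternatives holds.*

(i) *$|w(T,x)-z(x)|\le C\Lambda|x|^{3/2}$ on $\Gamma$ for $|x|<r_0$.*

(ii) *After an orthogonal change of the tangential coordinates,*

$$\iota\,\big(w(T,x)-z(x)\big)=\frac{2x_1^+-\kappa x_1+o(|x|)}{\sqrt{\pi\log\log(1/|x|)}}\qquad(x\to0\text{ on }\Gamma). \tag{5.6}$$

*Moreover, let $\varepsilon>0$ and $L\ge1$. For all sufficiently small $s=T-t>0$ and $|x|$ with $|x|\le L(|x_1|+\sqrt s)$,*

$$\iota y>0\ \text{ if }\ x_1<2\sqrt{s(\psi(s)-\varepsilon)},\qquad \iota y<0\ \text{ if }\ x_1>2\sqrt{s(\psi(s)+\varepsilon)}. \tag{5.7}$$

*Thus $u_2=-\iota$ a.e. in the first region and $u_2=\iota$ a.e. in the second. For $n=2$ the restriction involving $L$ is void.*

**Proof:** We may take $\iota=1$, and we have $a=0$. Clearly (i) and (5.6) exclude each other. If $|b|\le\Lambda\sqrt r$ throughout $(0,r_0)$, then (4.3) gives (i).

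Suppose instead that $|b(r_1)|>\Lambda\sqrt{r_1}$ for some $r_1$. Wherever $|b|\ge\Lambda\sqrt r$, (4.2) gives $r|b'|\le|b|/28$, provided $\gamma_0$ was chosen large enough. Hence $|b|>\Lambda\sqrt r$ persists on $(0,r_1]$, and
$$|b(r)|\ge|b(r_1)|(r/r_1)^{1/28}.$$
It follows that $E=(r/r_2)^{1/2}\le m^7$ for small $r$, so the first case of (4.6) applies.

In particular, $r|b|'\ge D(m)/2$. Therefore $m$ increases with $r$ and tends to $0$ as $r\to0$. The components of (4.6) along and across $e$ give

$$(\gamma+F'(m))\,rm'=D(m)\big(1+O(m^4)\big),\qquad |e'|\le Cm^3m'.$$

So $e(r)$ has a limit $e_0$, with $|e(r)-e_0|\le Cm^4$. We choose $x_1=e_0\cdot x$.

By (3.5), $\gamma+F'(0)=2\kappa/\sqrt\pi$. The derivative of $2m^3\exp(1/4m^2)$ with respect to $m$ is $(6m^2-1)\exp(1/4m^2)$. Consequently

$$-r\frac d{dr}\Big(2m^3\exp\frac1{4m^2}\Big)\longrightarrow\frac1{\sqrt\pi\,\kappa}\qquad(r\to0).$$

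After integration, $Q=1/(4m^2)$ satisfies $Q^{-3/2}\exp Q\sim\frac2{\sqrt\pi\kappa}\log(1/r^2)$. Taking logarithms, we obtain

$$\frac1{4m(r)^2}=\psi(r^2)+o(1),\qquad m(r)\sim\frac{\omega(r)}2. \tag{5.8}$$

Now (4.5) at $\theta=0$ and Lemma 3 give
$$\varphi(x,0)=\frac{m}{\sqrt\pi}\big(4x_1^+-2\kappa x_1+o(|x|)\big),$$
which is (5.6).

To prove (5.7), let $\theta=\sqrt s$ and $r=|X|$. By (4.5), $\varphi$ has the sign of $\theta-mx_1$ whenever $|\theta-mx_1|>Cm^5r$. Under our restriction, $r\le(L+1)(|x_1|+\theta)$. Hence $\varphi\le0$ implies $x_1/\theta\ge(1-O(m^4))/m$, and $\varphi\ge0$ implies $x_1/\theta\le(1+O(m^4))/m$.

If $\varphi\ge0$ and $x_1>0$, then (5.8) and $r^2\ge s$ give
$$x_1^2/4s\le\psi(r^2)+o(1)\le\psi(s)+o(1).$$
This proves the second assertion of (5.7).

If $\varphi\le0$, then $x_1>0$ and $x_1^2/4s\ge\psi(r^2)-o(1)$. If in addition $x_1^2/4s\le\psi(s)$, then $s\le r^2=O(s\psi(s))$, so $\psi(r^2)=\psi(s)+o(1)$. In either case $x_1^2/4s\ge\psi(s)-o(1)$, which proves the first assertion. ∎

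It remains to show that alternative (ii) occurs, and that it survives perturbations of the target.

**Theorem 3:** *Assume that all admissible states are bounded by a common constant. Let $z_0\in C^2(\overline\Omega)$ have zeros on $\Gamma$, and let $\nabla_\Gamma z_0\ne0$ and $\partial z_0/\partial n\ne0$ at each of them. Then there are $M_0,\varepsilon_0>0$ such that, whenever*

$$M\ge M_0,\qquad\|z-Mz_0\|_{C^2}<\varepsilon_0M,$$

*every extremal has the following properties.*

(a) *Contact points exist. At each of them $|\zeta|\ge\zeta_0$, and alternative* (ii) *holds.*

(b) *Estimate (5.1) holds, and it fails for every modulus which is $o(\omega)$.*

(c) *$w(T)\notin W_q^{\sigma'}(\Omega)$ for all $1<q<\infty$ and $\sigma'>1+2/q$.*

**Proof:** (a) In this part $K$ and $c>0$ are independent of $M$, $z$ and the extremal. At a contact point, $|z_0|\le\varepsilon_0+K/M$. For small $\varepsilon_0$ and large $M$, the point is therefore close to a zero of $z_0|_\Gamma$. Hence $|\nabla_\Gamma z|\ge cM$ and $|\zeta|\ge cM-K\ge\zeta_0$ there.

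Suppose that (i) holds. Since $\Lambda\le KM$, moving a distance $r<r_0$ in the direction of $\nabla_\Gamma z$ gives
$$cMr\le KMr^{3/2}+2\sup|w|.$$
This is false for a small fixed $r$ and all large $M$. So (ii) holds.

In a chart around a zero of $z_0|_\Gamma$, choose a small cylinder such that $z_0$ is positive on its top and negative on its bottom. For small $\varepsilon_0$ and large $M$, every segment parallel to the axis contains a contact point. Thus the contact set $Z$ in this cylinder has positive Hausdorff measure $\mathcal H^{n-2}$.

(b) This follows from Theorem 1 and (5.6).

(c) Suppose the contrary. By the trace theorem, the residual $\rho=y(T)|_\Gamma$ belongs to $W_q^{1+\lambda}(U)$ for some $\lambda\in(1/q,1)$, where $U\subset\mathbb R^{n-1}$ is a ball of the chart containing the cylinder. Then

$$\nu(B)=\int_B\int_U\frac{|\nabla\rho(x)-\nabla\rho(x')|^q}{|x-x'|^{n-1+\lambda q}}\,dx'dx$$

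is a finite measure. The profile $2x_1^+-\kappa x_1$ in (5.6) is not affine. So for small balls $B_r$ centred at a point of $Z$, Poincaré's inequality gives

$$c\,r^{n-1+q}\omega(r)^q\le\inf_{l\ \text{affine}}\int_{B_r}|\rho-l|^q\,dx\le K r^{q+\lambda q}\nu(B_r),$$

with constants independent of $r$. As $\lambda q>1$, we get $\nu(B_r)/r^{n-2}\to\infty$ at every point of $Z$. Vitali's covering lemma then yields $\mathcal H^{n-2}(Z)=0$, a contradiction. ∎

**Remark:** Let $\Omega$ be the unit ball, let $h,g,f_1,f_2,w_0$ vanish, and let $z=M(x_1-\frac12)$, where $x_1$ is now the first Cartesian coordinate. The problem is convex and has an optimal control, and all states are bounded by a common constant. At the zeros of $z_0=x_1-\frac12$ on $\Gamma$ we have $\partial z_0/\partial n=1/2$ and $|\nabla_\Gamma z_0|=\sqrt3/2$. Theorem 3 therefore applies for every $T>0$ and all sufficiently large $M$, although all data are analytic.

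We have not determined the least possible $\zeta_0$, and nothing is asserted about contact points with $|\zeta|<\zeta_0$. The range $1+1/q\le\sigma'\le1+2/q$, between the regularity given by [11] and that excluded in (c), is also left open.
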